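# A SHORT PROOF OF THE OPTIMALITY OF NEIGHBOR-BALANCED DESIGNS FOR TOTAL EFFECTS

Claude

*Autonomous unpublished manuscript*

This paper gives a simpler proof of the theorem of Bailey and Druilhet that, when self neighbors are forbidden, circular neighbor-balanced designs are universally optimal for total effects. We average one sum of squares over all relabellings of the treatments and compare two designs term by term. The same argument covers one-sided and two-sided neighbor effects, and no information matrix or trace has to be evaluated. We then read off the information matrices of these designs from the same sum of squares.

**1. Introduction.** A treatment in a field trial often acts on adjacent plots, and a treatment in a cross-over trial often acts on the following period. A treatment that is eventually adopted will be used alone, so its value is measured by its *total effect*: its direct effect plus its own neighbor effects.

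Circular neighbor-balanced designs were cataloged by Azaïs, Bailey and Monod (1993), and Druilhet (1999) studied their optimality for direct and neighbor effects separately. Bailey and Druilhet (2004, Theorems 6 and 7) proved their universal optimality for total effects in the class of designs without self neighbors. Ai, Ge and Chan (2007) treated more distant neighbors, with binary designs as competitors. Druilhet and Tinsson (2012) and Kong, Zhang and Zheng (2022) found optimal approximate designs when self neighbors are allowed, by solving maximin problems over treatment sequences in the manner of Kushner (1997).

The proof of Bailey and Druilhet starts from an upper bound for the information matrix of a parameter subsystem, deduced from a result of Kunert (1983). It evaluates this bound in each model, verifies a commutation condition to show that the balanced design attains it, and quotes the fact that balanced block designs maximize a certain trace. Kiefer's criterion then finishes the argument.

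We keep only the last of these steps. The others become unnecessary if the designs are compared *before* the neighbor effects are eliminated. Once the treatments are relabelled at random, a plot and its neighbors look the same in every design without self neighbors. Only the block totals can tell such designs apart, and repeating a treatment in a block can only increase the sum of squares lost to blocks.

The general tools are old. Averaging over relabellings comes from Kiefer (1975). For comparing averaged matrices before passing to a subsystem, see Pukelsheim (1987; 1993, Chapter 14) and Markiewicz (1997); Shah, Bose and Raghavarao (2005) use related ideas for direct and residual effects in cross-over designs. The description of an information matrix as a minimum goes back to Gaffke (1987), and Bailey and Druilhet (2014) combine it with symmetrization for total effects in a model with interactions. The contribution here is the termwise comparison in Section 4. Everything it needs is proved below.

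**2. The designs and the models.** A design $d$ has $t$ treatments and $b$ blocks of $k$ observed plots, with treatment $d(i,j)$ on plot $j$ of block $i$. All designs are *circular*: an unobserved border plot at each end of a block repeats the treatment of the observed plot at the opposite end. Thus $j$ is read modulo $k$. The set of these designs is $\Omega_{(t,b,k)}$.

The responses are uncorrelated, have equal variances, and satisfy

$$\mathbb E(Y_{ij})=\beta_i+\mu_{ij},\qquad \mu_{ij}=\sum_{s\in S}\theta_s\bigl(d(i,j+s)\bigr).$$

Here $\beta_i$ is a block effect, and each $\theta_s\in\mathbb R^t$ is written as a function of the treatment. The vector $\theta_0$ contains the direct effects, and $\theta_{-1}$ and $\theta_1$ contain the left- and right-neighbor effects. The two models are

$$(\mathcal M1)\quad S=\{-1,0\},\qquad\qquad(\mathcal M2)\quad S=\{-1,0,1\}.$$

In either model we write $\theta=(\theta_s)_{s\in S}$. The vector of total effects is $\phi=\sum_{s\in S}\theta_s$.

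DEFINITION 1. A design has *no self neighbors* if, for every plot $(i,j)$, the treatments $d(i,j+s)$, $s\in S$, are distinct.

This forbids equal treatments at distance 1 under $(\mathcal M1)$, and at distances 1 and 2 under $(\mathcal M2)$. Other repetitions within a block are allowed, as is unequal replication.

DEFINITION 2. A design is *neighbor-balanced* if it is binary (no treatment occurs on two observed plots of one block) and:

(a) all treatments are equally replicated, and all pairs of distinct treatments occur together in equally many blocks;

(b) for any distinct $r,s\in S$, the pair $\bigl(d(i,j+r),d(i,j+s)\bigr)$ runs equally often through all ordered pairs of distinct treatments as $(i,j)$ runs through the plots.

By circularity, these are exactly the designs that Bailey and Druilhet call CNBD when the model is $(\mathcal M1)$, and CNBD2 when it is $(\mathcal M2)$.

**3. Two standard tools.** Let $\mathbb 1_t$ be the all-ones vector and put $Q_t=I_t-t^{-1}\mathbb 1_t\mathbb 1_t'$. A permutation $\pi$ of the treatments has a matrix $P$, given by $(Px)(u)=x(\pi u)$. We write $P\theta=(P\theta_s)_{s\in S}$, and use "ave" for the average over all $t!$ permutations.

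Let $C_d$ be the information matrix of $d$ for $\phi$, and let

$$q_d(\theta)=\min_\beta\sum_{i,j}(\beta_i+\mu_{ij})^2=\sum_{i,j}\mu_{ij}^2-\frac1k\sum_i\Bigl(\sum_j\mu_{ij}\Bigr)^2 \tag{1}$$

be the within-block sum of squares of the expected responses.

LEMMA 1. *For every design $d$ and every $\phi\in\mathbb R^t$,*

$$\phi'C_d\,\phi=\min\Bigl\{q_d(\theta):\sum_s\theta_s=\phi\Bigr\}.$$

PROOF. Substituting $\theta_0=\phi-\sum_{s\ne0}\theta_s$ gives $\mathbb E(Y)=T\phi+Z\nu$, where $T$ is the plot–treatment incidence matrix and the nuisance parameter $\nu$ consists of $\beta$ and the $\theta_s$ with $s\neq0$. By definition, $C_d=T'\operatorname{pr}^\perp_{(Z)}T$, where $\operatorname{pr}^\perp_{(Z)}$ projects onto the orthogonal complement of the columns of $Z$. Hence $\phi'C_d\phi=\min_\nu\|T\phi+Z\nu\|^2$. Now minimize over $\beta$ first. $\square$

Since $q_d$ vanishes when every $\theta_s$ is constant, $C_d$ belongs to the set $\mathcal C$ of nonnegative definite $t\times t$ matrices with zero row sums.

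DEFINITION 3 [Kiefer (1975)]. A *criterion* is a convex function $\Phi:\mathcal C\to(-\infty,\infty]$ such that $\Phi(P'CP)=\Phi(C)$ for all $P$ and $\Phi(aC)$ is nonincreasing in $a\ge0$. A design is *universally optimal* in a class if it minimizes $\Phi(C_d)$ in that class for every criterion $\Phi$.

LEMMA 2 [Kiefer (1975)]. *Let $C,C^*\in\mathcal C$. If $P'C^*P=C^*$ for all $P$, and $C^*-\operatorname{ave}P'CP$ is nonnegative definite, then $\Phi(C^*)\le\Phi(C)$ for every criterion $\Phi$.*

PROOF. Both $C^*$ and $\operatorname{ave}P'CP$ are permutation invariant and lie in $\mathcal C$, so both are nonnegative multiples of $Q_t$. Therefore $\Phi(C^*)\le\Phi(\operatorname{ave}P'CP)\le\operatorname{ave}\Phi(P'CP)=\Phi(C)$. $\square$

**4. Optimality for total effects.** The following are Theorems 6 and 7 of Bailey and Druilhet (2004).

THEOREM 3. *Let $3\le k\le t$. In model $(\mathcal M1)$, every CNBD in $\Omega_{(t,b,k)}$ is universally optimal for total effects in the class of designs in $\Omega_{(t,b,k)}$ without self neighbors at distance 1.*

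THEOREM 4. *Let $4\le k\le t$. In model $(\mathcal M2)$, every CNBD2 in $\Omega_{(t,b,k)}$ is universally optimal for total effects in the class of designs in $\Omega_{(t,b,k)}$ without self neighbors at distance 1 or 2.*

PROOF OF THEOREMS 3 AND 4. Let $d^*$ be neighbor-balanced and let $d$ have no self neighbors. Circularity gives $\sum_j\mu_{ij}=\sum_j\phi(d(i,j))$. So expanding the squares in (1) yields

$$q_d(\theta)=\sum_{r,s\in S}\sum_{i,j}\theta_r\bigl(d(i,j+r)\bigr)\,\theta_s\bigl(d(i,j+s)\bigr)-\frac1k\sum_{i,j,h}\phi\bigl(d(i,j)\bigr)\,\phi\bigl(d(i,h)\bigr), \tag{2}$$

and likewise for $d^*$. Each term involves an ordered pair $(u,v)$ of treatments. Replacing $\theta$ by $P\theta$ replaces that pair by $(\pi u,\pi v)$.

First consider $d^*$. Group the terms of the first sum according to $(r,s)$, and those of the second according to whether $j=h$. By Definition 2, within each group $(u,v)$ runs equally often either through all pairs with $u=v$ or through all pairs with $u\ne v$. Hence

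$$q_{d^*}(P\theta)=q_{d^*}(\theta)\qquad\text{for all }P. \tag{3}$$

Now compare $\operatorname{ave}q_d(P\theta)$ with $\operatorname{ave}q_{d^*}(P\theta)$ term by term. *The average of a term depends on its pair $(u,v)$ only through whether $u=v$.* In the first sum, both designs have $u=v$ exactly when $r=s$, so their averages agree. In the second sum, since $d^*$ is binary, the averages can differ only at a term where $d$ has equal treatments and $d^*$ has distinct ones. The average for $d$ is then $\|\phi\|^2/t$, while that for $d^*$ is

$$\operatorname{ave}\phi(\pi u)\phi(\pi v)\le\operatorname{ave}\tfrac12\bigl\{\phi(\pi u)^2+\phi(\pi v)^2\bigr\}=\|\phi\|^2/t.$$

The second sum is subtracted in (2), so

$$\operatorname{ave}q_d(P\theta)\le\operatorname{ave}q_{d^*}(P\theta)=q_{d^*}(\theta). \tag{4}$$

Finally, given $\phi$, choose $\theta$ attaining the minimum in Lemma 1 for $d^*$. As $P\theta$ has total $P\phi$, Lemma 1 and (4) give

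$$\operatorname{ave}\,(P\phi)'C_d(P\phi)\le\operatorname{ave}q_d(P\theta)\le q_{d^*}(\theta)=\phi'C_{d^*}\phi.$$

Also $P'C_{d^*}P=C_{d^*}$ for all $P$, by (3) and Lemma 1. Lemma 2 completes the proof. $\square$

REMARK. The proof applies unchanged to any set $S$ of residues modulo $k$ containing $0$, with Definitions 1 and 2 read for that set. It therefore also covers neighbor effects at greater distances, without requiring the competitors to be binary.

**5. Information in circular neighbor-balanced designs.** The value of $C_{d^*}$ was not needed above, but it is useful for variances and efficiency factors. Identity (2) supplies it, and so recovers Lemmas 4 and 5 of Bailey and Druilhet (2004).

PROPOSITION 5. *Put $m=|S|$ and let $m<k\le t$. If $d^*\in\Omega_{(t,b,k)}$ is neighbor-balanced, then*

$$C_{d^*}=\frac{b(k-m)}{m(t-1)}\,Q_t.$$

*In particular, all contrasts of total effects are estimable.*

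PROOF. It suffices to evaluate $\phi'C_{d^*}\phi$ when the entries of $\phi$ sum to zero. Centering each $\theta_s$ then changes neither $\phi$ nor $q_{d^*}(\theta)$, so in Lemma 1 we may take every $\theta_s$ to be centered.

Put $\ell=bk/\{t(t-1)\}$. In $d^*$ each treatment occurs $\ell(t-1)$ times, each pair of distinct treatments shares $\ell(k-1)$ blocks, and each ordered pair in Definition 2(b) occurs $\ell$ times. Centered vectors satisfy $\sum_{u\ne v}x(u)y(v)=-x'y$, so (2) becomes

$$q_{d^*}(\theta)=\ell(t-1)\sum_s\|\theta_s\|^2-\ell\sum_{r\ne s}\theta_r'\theta_s-\frac{\ell(t-k)}{k}\|\phi\|^2=\ell t\Bigl(\sum_s\|\theta_s\|^2-\frac{\|\phi\|^2}{k}\Bigr).$$

For fixed total $\phi$, this is least when every $\theta_s$ equals $\phi/m$. The minimum is

$$\ell t\Bigl(\frac1m-\frac1k\Bigr)\|\phi\|^2=\frac{b(k-m)}{m(t-1)}\|\phi\|^2.\qquad\square$$

## REFERENCES

AI, M., GE, G. and CHAN, L.-Y. (2007). Circular neighbor-balanced designs universally optimal for total effects. *Sci. China Ser. A* **50** 821–828.

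AZAÏS, J.-M., BAILEY, R. A. and MONOD, H. (1993). A catalogue of efficient neighbour-designs with border plots. *Biometrics* **49** 1252–1261.

BAILEY, R. A. and DRUILHET, P. (2004). Optimality of neighbor-balanced designs for total effects. *Ann. Statist.* **32** 1650–1661.

BAILEY, R. A. and DRUILHET, P. (2014). Optimal cross-over designs for full interaction models. *Ann. Statist.* **42** 2282–2300.

DRUILHET, P. (1999). Optimality of neighbour balanced designs. *J. Statist. Plann. Inference* **81** 141–152.

DRUILHET, P. and TINSSON, W. (2012). Efficient circular neighbour designs for spatial interference model. *J. Statist. Plann. Inference* **142** 1161–1169.

GAFFKE, N. (1987). Further characterizations of design optimality and admissibility for partial parameter estimation in linear regression. *Ann. Statist.* **15** 942–957.

KIEFER, J. (1975). Construction and optimality of generalized Youden designs. In *A Survey of Statistical Design and Linear Models* (J. N. Srivastava, ed.) 333–353. North-Holland, Amsterdam.

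KONG, X., ZHANG, X. and ZHENG, W. (2022). Optimal and efficient circular designs with neighboring effects. arXiv:2206.00521.

KUNERT, J. (1983). Optimal design and refinement of the linear model with applications to repeated measurements designs. *Ann. Statist.* **11** 247–257.

KUSHNER, H. B. (1997). Optimal repeated measurements designs: The linear optimality equations. *Ann. Statist.* **25** 2328–2344.

MARKIEWICZ, A. (1997). Properties of information matrices for linear models and universal optimality of experimental designs. *J. Statist. Plann. Inference* **59** 127–137.

PUKELSHEIM, F. (1987). Information increasing orderings in experimental design theory. *Internat. Statist. Rev.* **55** 203–219.

PUKELSHEIM, F. (1993). *Optimal Design of Experiments*. Wiley, New York.

SHAH, K. R., BOSE, M. and RAGHAVARAO, D. (2005). Universal optimality of Patterson's crossover designs. *Ann. Statist.* **33** 2854–2872.
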